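# The Price of Parity for Pacing in Auction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertisers often need their impressions to be split across groups of users in prescribed proportions. Celli, Colini-Baldeschi, Kroer and Sodomka model this goal through a concave penalty, the *parity ray regularizer*, which steers a pacing system toward the target but does not guarantee that the target is met. We determine what a guarantee costs.

We give an online algorithm that respects the budget and keeps each of $m$ categories within $b$ impressions of its target share, at every step and on every input sequence. When the inputs are i.i.d. from an unknown distribution, or arrive in random order, its regret against the best exactly proportional allocation in hindsight is $O(T\log m/b+\sqrt T)$. No Slater or non-degeneracy condition is needed, and we prove that the rate $T\log m/b$ is optimal. For an arbitrary family of overlapping groups, the optimal rate is $T/b$ times the *hereditary discrepancy* of the family, up to factors polylogarithmic in $m$. The upper bound extends to general linear long-term constraints.

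The proof rests on a time reversal. Decisions obtained by re-solving a linear program form a backward martingale after centering. We show that such sequences can be confined online to a bounded set at little cost, which is impossible for forward martingales.

## 1 Introduction

Advertising platforms sell impressions through long sequences of auctions, and advertisers commonly delegate their bidding to a pacing system that spreads a budget over those auctions [4]. Many advertisers also care about who sees the ad. A survey needs a representative sample, a marketplace needs both of its sides, and public outreach should reflect the population it serves [6, 10]. The market does not produce the desired distribution unaided, because groups differ in price and availability.

Celli et al. [6] brought this goal into budget pacing. They subtract from the advertiser's utility the distance between the vector of delivered impressions and the ray spanned by the target. Building on [5], they obtain $O(\sqrt T)$ regret for the penalized objective over $T$ auctions.

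A penalty, however, leaves open whether the target is met. One can instead treat the target as a long-term constraint, but the general results of this kind allow violations of order $\sqrt T$ or more [1, 7, 24]. This is no better than the error of plain random sampling. Many analyses also need Slater's condition, which the two inequalities defining an exact share can never satisfy. (Appendix A discusses earlier work in more detail.)

This leaves a basic question. If the platform *promises* that every group will be within $b$ impressions of its share, how much utility must the advertiser give up?

**Our contributions.** We answer this question in the model of [6] and in a more general model with overlapping groups.

- For a fixed per-step budget, we obtain regret $O(T\log m/b+\sqrt T)$ while enforcing the budget and the tolerance $b$ at all times (Theorem 1). The tolerance $b=\sqrt T\log m$ preserves $O(\sqrt T)$ regret. A tolerance of order $(\log m)/\varepsilon$, independent of the horizon, costs only $\varepsilon$ per auction. Fractional allocations, as in [6], allow every $b>0$. Binary allocations achieve the same rate once $b\gtrsim\log(mT)$.

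- The rate $T\log m/b$ is optimal, even when the input distribution is known. For every family of overlapping groups, hereditary discrepancy determines the optimal rate up to logarithmic factors (Theorem 2 and Corollary 1). Regret of order $T/b$ remains unavoidable if the promise concerns only the expected final imbalance (Theorem 3).

- A variant can be run with sealed bids in second-price auctions, with $\log(mT)$ in place of $\log m$, provided that prices are disclosed afterwards (Theorem 4).

The upper bound also holds for arbitrary linear long-term constraints (Remark 1). To our knowledge, it is the first result in that generality with sublinear regret and $o(\sqrt T)$ violation that assumes no regularity of the unknown distribution.

## 2 Distributional targets in auction markets

In a second-price auction, a bidder wins when their bid exceeds the highest competing bid $p_t$, and then pays $p_t$. Multiplicative pacing bids $v_t/(1+\mu)$ for an item of value $v_t$, where $\mu$ is a dual variable for the budget. The algorithm of [6] first adds to $v_t$ a correction that depends on the user's category, and it learns these corrections by mirror descent. Two obstacles prevent this approach from giving a guarantee.

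First, no fixed weight on the penalty suffices. Suppose that the target is $(\frac12,\frac12)$ and that every item has value $1$, price $0$ and category vector $(\frac12+\delta,\frac12-\delta)$. The Euclidean parity ray penalty is $\sqrt2\delta$ per impression. Under any weight below $1/(\sqrt2\delta)$, it is optimal to buy everything and miss the target by $\delta T$ impressions.

Second, the usual analyses use randomness only through expectations conditional on the past, and this is not enough. Take three categories with a uniform target, and let $S_{t-1}$ be the current vector of excess impressions. Following a classical idea from vector balancing [22], let the next category vector be the target plus $\pm d_t$. Here the sign is fair, and $d_t$ has length $1/3$ and is orthogonal to both $S_{t-1}$ and $(1,1,1)$.

Buying every item is then balanced in conditional expectation at every step. Yet buying fractions $x_t$ gives $\|S_T\|_2^2=\sum_t x_t^2/9$, so a tolerance $b$ permits only $O(b\sqrt T)$ purchases. To go below $b\approx\sqrt T$, we must use more of the structure of i.i.d. inputs. We will use their exchangeability.

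## 3 Problem description

At step $t\in[T]$ the bidder receives an input $\omega_t=(v_t,p_t,c_t)$. It consists of a value $v_t\in[0,1]$, a price $p_t\in[0,1]$, and a *profile* $c_t$ from a known set $\mathcal C\subseteq[0,1]^m$. The model of [6] takes $\mathcal C$ to be the simplex $\Delta^m$. A set $\mathcal C\subseteq\{0,1\}^m$ describes $m$ possibly overlapping groups.

As in [6], inputs are i.i.d. from an unknown finitely supported distribution $\mathscr P$, and the bidder sees $\omega_t$ before choosing an allocation $x_t\in[0,1]$. An algorithm is *integral* if $x_t\in\{0,1\}$ always. Sealed bids are treated in Section 6.

The bidder has a budget $\rho T$, with $\rho\in(0,1]$, and a target $\hat x$ in the convex hull of $\mathcal C$. We write
$$f_t=v_t-p_t,\qquad a_t=c_t-\hat x,\qquad S_t=\sum_{s\le t}a_sx_s .$$
The *imbalance* $S_t$ records by how many impressions each group exceeds its share. If $\|S_t\|_\infty\le b$, then the realized distribution is within $b/\sum_{s\le t}x_s$ of $\hat x$ in every coordinate.

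**Definition 1.** An algorithm is *$b$-balanced under $\mathscr P$* if, almost surely, $\sum_t p_tx_t\le\rho T$ and $\|S_T\|_\infty\le b$.

A promise about the end of the campaign is in fact a promise about every step. All proofs are in Appendix B.

**Proposition 1.** *Suppose that $\hat x$ lies in the convex hull of the profiles in the support of $\mathscr P$. Then every algorithm that is $b$-balanced under $\mathscr P$ satisfies $\max_t\|S_t\|_\infty\le b$ almost surely.*

The baseline is the best exactly proportional allocation in hindsight:
$$\mathrm{Opt}(\mathscr P)=\mathbb E\max\Big\{\sum_t f_tx_t:\ x\in[0,1]^T,\ \sum_t p_tx_t\le\rho T,\ S_T=0\Big\}.$$
The reward of an algorithm is $\mathrm{Rew}(\mathscr P)=\mathbb E\sum_t f_tx_t$, and its regret is $\mathrm{Opt}(\mathscr P)-\mathrm{Rew}(\mathscr P)$.

Our bounds depend on the groups through a factorization.

**Definition 2.** A *factorization of size $\gamma>0$* consists of a matrix $U\in\mathbb R^{m\times d}$, with $d\le m$ and rows $u_j$ satisfying $\|u_j\|_2\le1$, and a map $\phi$ from $\mathcal C$ to the Euclidean unit ball of $\mathbb R^d$, such that $c-\hat x=\gamma U\phi(c)$ for all $c\in\mathcal C$.

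For $\mathcal C=\Delta^m$ we can take $U=I$ and $\gamma=\sqrt2$.

For finite $\mathcal C$, let $M$ be the matrix whose columns are the profiles. Its norm $\gamma_2(M)$ is the least $\gamma$ for which $M=\gamma U\Phi$ with all rows of $U$ and all columns of $\Phi$ of Euclidean length at most one. The inner dimension can be taken to be at most $m$ [17]. Write $\hat x=M\lambda$ for a probability vector $\lambda$, and set $\phi(c)=(\Phi_c-\Phi\lambda)/2$. This gives a factorization of size $2\gamma_2(M)$.

From now on we fix a factorization and set
$$L=\ln(4m),\qquad \ell=\ln(4mT^2).$$

## 4 Parity filter

Our main tool is a filter that receives proposed purchases and cancels a small part of them, so that the imbalance stays bounded.

The filter has a virtual state. For $\beta>0$, let $K=\{q\in\mathbb R^d:\|Uq\|_\infty\le\beta\}$. Let $\nu$ be the density of $N(0,\sigma^2I)$ conditioned on $K$, where $\sigma=\beta/\sqrt{8L}$.

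Let $D$ be a probability law on a finite subset $F$ of the unit ball. Given a state $q\in K$ and a step $g$ in the support of $D$, the *basic rule* draws $z\in\{0,1\}$ with
$$\Pr(z=1)=\min_{h\in F}\frac{\nu(q+g-h)}{\nu(q)}. \tag{1}$$
It independently draws $g'\sim D$ and moves to $q^+=q+z(g-g')$.

This is a relative of the Metropolis rule that Smirnov and Vershynin [20, 21] use for symmetric steps. The fictitious step $g'$ removes the need for symmetry, and it will disappear when we average over the virtual state.

**Lemma 1.** *Let $\mu$ be the mean of $D$. The basic rule has the following properties.*

1. *For every $q\in K$ and $g\in\operatorname{supp}D$, we have $q^+\in K$ and $\mathbb E[g'\mid q,g,z]=\mu$.*
2. *If $q\sim\nu$ and $g\sim D$ are independent, then $q^+\sim\nu$ and $\Pr(z=0)\le 7\max\{L,\ln(|F|+1)\}/\beta$.*

*There is also a* refined rule *for drawing $(z,g')$ that has both properties, with the last bound improved to $7L/\beta$.*

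The same density $\nu$ is stationary for every $D$. This lets $D$ change from step to step, provided that it does so in the following way.

**Definition 3.** A *backward stream* of length $n\le T$, with deterministic drift bounds $\delta_1,\dots,\delta_n\ge0$, is a random sequence $(\omega_t,\xi_t,D_t)_{t\le n}$ with proposals $\xi_t\in\{0,1\}$, together with $\sigma$-fields $\mathcal G_0\supseteq\mathcal G_1\supseteq\dots\supseteq\mathcal G_n$, such that for every $t$:

- $(\omega_t,\xi_t)$ is $\mathcal G_{t-1}$-measurable;
- $D_t$ is the conditional law of $g_t:=\xi_t\phi(c_t)$ given $\mathcal G_t$, and it is finitely supported;
- $\mathbb E[p_t\xi_t\mid\mathcal G_t]\le\rho$ and $\|\mathbb E[a_t\xi_t\mid\mathcal G_t]\|_\infty\le\delta_t$.

Given such a stream, start a *virtual chain* at $q_0\sim\nu$. At step $t$, apply the refined rule for $D_t$ to $(q_{t-1},g_t)$, obtaining $z_t$, $g_t'$ and $q_t$. The initial state and all randomness used by the rules are independent of $\mathcal G_0$. Define
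$$\bar z_t=\mathbb E[z_t\mid\mathcal G_0].$$
This is a deterministic function of $(g_s,D_s)_{s\le t}$, so it is available online.

For integral decisions we use a version of the self-balancing walk of [2].

**Lemma 2.** *Fix $n\le T$, vectors $g_1,\dots,g_n$ in the unit ball, and numbers $\bar z_1,\dots,\bar z_n\in[0,1]$. There is an online randomized rule producing $\chi_t\in\{0,1\}$ such that $\Pr(\chi_t=0)\le2(1-\bar z_t)$ and, with probability at least $1-1/T$,*
$$\max_{t\le n}\Big\|U\sum_{s\le t}(\chi_s-\bar z_s)g_s\Big\|_\infty\le8\ell .$$

The *parity filter* has a parameter $\tau>0$ and comes in two versions.

- The fractional version uses $\beta=\tau/\gamma$ and sets $\tilde x_t=\xi_t\bar z_t$.
- The integral version uses $\beta=\tau/(2\gamma)$ and sets $\tilde x_t=\xi_t\chi_t$.

Both output $x_t=\tilde x_t$ until the first step at which this would bring the total spend above $\rho n$, or $\|S_t\|_\infty$ above $\tau+\sum_{s\le n}\delta_s$. At that step the filter *halts*, and it outputs zero from that step on. Both limits are therefore respected on every input.

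**Proposition 2.** *On a backward stream, the fractional filter satisfies*
$$\mathbb E\sum_{t\le n}(\xi_t-x_t)\le \frac{7\gamma Ln}{\tau}+2\sqrt{n/\rho}+1 .$$
*If $\tau\ge16\gamma\ell$, the integral filter satisfies the same inequality with right-hand side $28\gamma Ln/\tau+2\sqrt{n/\rho}+2$.*

The direction of the filtration is essential. The proof shows that $q_t$ is independent of $\mathcal G_t$, which determines all later steps. The adversary of Section 2, who aims each step according to the current state, is thereby ruled out.

## 5 Online allocation algorithm

It remains to produce a backward stream of nearly optimal proposals without knowing $\mathscr P$. We use the re-solving step of Kesselheim et al. [14], with a slowly growing tolerance $b_t=\frac b4\sqrt{t/T}$:
$$\mathrm{Plan}_t=\max\Big\{\sum_{s\le t}f_sy_s:\ y\in[0,1]^t,\ \sum_{s\le t}p_sy_s\le\rho t,\ \Big\|\sum_{s\le t}a_sy_s\Big\|_\infty\le b_t\Big\}. \tag{2}$$

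> **Algorithm 1: Balanced pacing**
>
> Initialize the parity filter with $n=T$, $\tau=b/2$ and $\delta_t=b_t/t$. For $t=1,\dots,T$:
>
> 1. **Plan.** Observe $\omega_t$ and attach to it an independent uniform tag in $[0,1]$. List the first $t$ inputs in order of their tags, and compute an optimal solution $y^t$ of (2) with a fixed deterministic solver.
> 2. **Propose.** Set $\xi_t=1$ with probability $y^t_t$, and $\xi_t=0$ otherwise. Let $D_t$ give mass $y^t_s/t$ to $\phi(c_s)$ for each $s\le t$, and the remaining mass to $0$.
> 3. **Filter.** Pass $(\omega_t,\xi_t,D_t)$ to the filter and play its output $x_t$.

The plan ignores both the arrival order and the purchases actually made. This is what makes the proposals a backward stream. All feedback from the current imbalance is left to the filter.

### 5.1 Regret bound

Define the fluid value
$$\mathrm{Fl}(\mathscr P)=\max\big\{\mathbb E[f\,x(\omega)]:\ 0\le x(\cdot)\le1,\ \mathbb E[p\,x(\omega)]\le\rho,\ \mathbb E[a\,x(\omega)]=0\big\},$$
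where $\omega\sim\mathscr P$. A second use of the filter, this time only in the analysis, shows that the plans are nearly optimal.

**Lemma 3.** *For i.i.d. inputs from $\mathscr P$,*
$$\frac{\mathbb E[\mathrm{Plan}_t]}{t}\ge\mathrm{Fl}(\mathscr P)-\frac{7\gamma L}{b_t}-\frac2{\sqrt{\rho t}}-\frac1t .$$
*The same holds for $T$ fixed inputs in uniformly random order, with $\mathscr P$ their empirical distribution.*

**Theorem 1.** *Let $b>0$. On every input sequence, Algorithm 1 respects the budget and satisfies $\max_t\|S_t\|_\infty\le b$. With the fractional filter, for every $\mathscr P$,*
$$\mathrm{Opt}(\mathscr P)-\mathrm{Rew}(\mathscr P)\le\frac{70\,\gamma L\,T}{b}+8\sqrt{T/\rho}.$$
*If $b\ge32\gamma\ell$, the integral filter gives regret at most $112\gamma LT/b+9\sqrt{T/\rho}$. Both bounds also hold for any $T$ inputs presented in uniformly random order, against their hindsight optimum.*

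The proof establishes these bounds against the larger baseline $T\cdot\mathrm{Fl}(\mathscr P)$. By conditioning on the multiset of inputs, the random-order statement also bounds the regret under distributions of infinite support.

**Remark 1 (general constraints).** Let $a_t=a(\omega_t)\in\mathbb R^m$ be any function of the input, with a factorization $a(\omega)=\gamma U\phi(\omega)$. For coefficients in $[-1,1]$, one can always take $\gamma=\sqrt m$. Theorem 1 remains true when the baseline must satisfy $S_T\le0$ and imbalance is measured by $\max_j(S_{t,j})_+$. The set $K$ is unchanged. The proof uses only that the measure of imbalance is nonnegative, subadditive, positively homogeneous and at most $\|\cdot\|_\infty$. This covers ranges of acceptable shares, return-on-spend constraints, and combinations of the two.

**Remark 2 (computation).** The number $\bar z_t$ is an integral. It can be replaced by the acceptance frequency $\hat z_t$ among $T^4$ independent virtual chains. This estimate is unbiased, and $\mathbb E\sum_t|\hat z_t-\bar z_t|\le1/T$. Except with probability $1/T$, it therefore changes the imbalance by at most one. For $b>1$, we can set the parameters for tolerance $b-1$ and halt at tolerance $b$. The regret bound is then the one for $b-1$, plus one. Each step takes one linear program and polynomially many arithmetic and sampling operations.

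### 5.2 Lower bounds

The following bounds hold even for fractional algorithms that know $\mathscr P$. All prices in the hard instances are zero, so the loss is due to parity alone. Below, $\kappa$ is a sufficiently large absolute constant.

**Theorem 2.**

*(a) Let $\mathcal C=\Delta^m$ with $m\ge2$, and let the target be uniform. If $b\ge L$ and $T\ge\kappa mb^2$, there is a distribution under which every $b$-balanced algorithm has regret at least $LT/(\kappa b)$.*

*(b) Let $\mathcal C\subseteq\{0,1\}^m$ contain at least two profiles, and let $M$ be its matrix. If $b\ge\gamma_2(M)$ and $T\ge\kappa mL^3b^2$, there are a target and a distribution under which every $b$-balanced algorithm has regret at least $\gamma_2(M)\,T/(\kappa Lb)$.*

The hereditary discrepancy of $M$ is
$$\operatorname{herdisc}M=\max_J\ \min_{\varepsilon\in\{\pm1\}^J}\|M_J\varepsilon\|_\infty,$$
where $J$ ranges over sets of columns. Matoušek, Nikolov and Talwar [17] prove that $\gamma_2(M)=O(L\operatorname{herdisc}M)$ and $\operatorname{herdisc}M=O(\sqrt L\,\gamma_2(M))$. Combining these inequalities with Theorems 1 and 2 gives the following.

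**Corollary 1.** *Fix $\rho$, and consider the minimax regret of $b$-balanced algorithms, for the worst target. In the range of Theorem 2(a), it is $\Theta(T\log m/b)$. In the range of Theorem 2(b), it lies between*
$$\Omega\Big(\frac{T\operatorname{herdisc}M}{b\,L^{3/2}}\Big)\qquad\text{and}\qquad O\Big(\frac{L^2\,T\operatorname{herdisc}M}{b}\Big).$$

For example, suppose that users have $k$ binary attributes and that parity is required for all $3^k$ groups obtained by fixing some of them. This family has hereditary discrepancy $(2/\sqrt3)^{k+o(k)}$ [17]. The price of parity across all intersections is therefore $(2/\sqrt3)^{k+o(k)}\,T/b$.

The dependence on $b$ persists under a much weaker promise.

**Theorem 3.** *Let $\mathcal C=\Delta^2$, $\hat x=(\frac12,\frac12)$ and $1\le b\le\sqrt T/\kappa$. There is a distribution under which every algorithm with $\mathbb E\|S_T\|_\infty\le b$ has regret at least $T/(\kappa b)$.*

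## 6 Balanced pacing within a sealed-bid auction framework

Algorithm 1 reads $p_t$ before deciding. An attractive feature of [6] is that its decisions can be carried out by bids, and we now show that a variant of our algorithm has the same feature. We assume that $p_t$ is disclosed after each auction, as it can be for a proxy bidder run by the platform. As in [6], the bidder may resolve an exact tie.

We use the integral filter and make two changes.

1. The plan (2) is solved over $y\in\{0,1\}^t$.
2. The virtual chain uses the basic rule with $F_t=\{0,\phi(c_1),\dots,\phi(c_t)\}$.

The first change makes the proposal a threshold function of the price. The second makes the filter's acceptance probability independent of the current price. The proxy bidder therefore tosses a coin to decide whether to enter the auction, as in probabilistic pacing, and then bids the threshold.

**Theorem 4.** *For every $b>0$, there is a sealed-bid strategy that respects the budget and satisfies $\max_t\|S_t\|_\infty\le b$ on every input sequence. Under i.i.d. inputs, its regret is at most $280\gamma\ell T/b+10\sqrt{T/\rho}$. If $\rho=1$, so that the budget cannot bind, the same holds with the linear program (2) in place of the integer program.*

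This strategy needs the prices of lost auctions, and it solves an integer program when the budget can bind. We do not know whether these two requirements can be removed.

## A Related works

Regularized online allocation [5, 6] bounds the regret of a penalized objective. Among works that bound constraint violation directly, three are closest to ours.

- Agrawal and Devanur [1] handle convex constraints on the average outcome in the i.i.d. and random-order models. Their bound on the final violation is of order $\sqrt T$.

- Chiefari et al. [7] combine hard budgets with general long-term constraints. They obtain $\tilde O(\sqrt T)$ regret and $\tilde O(m^2\sqrt T/\zeta)$ violation, where $\zeta$ is the Slater margin. Parity constraints have $\zeta=0$. Their model allows general action sets and adversarial inputs, which we do not consider.

- Yu, Lee and Lee [24] remove Slater's condition for online convex optimization with stochastic constraints, with regret and violation both $\tilde O(\sqrt T)$. In their model the learner acts before seeing the input.

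In queueing control, a loss of $\varepsilon$ per step with buffers of size $O(1/\varepsilon)$ is known for particular systems, such as product assembly [18] and closed networks [13]. Those analyses exploit the structure of the system to push the state back toward the interior. Our constraints are arbitrary, and the items that correct an imbalance may be arbitrarily rare. Online selection with target proportions is also studied in [8], where the goal is to fill a committee after screening few candidates.

Discarding random samples to reduce discrepancy was studied by Dwivedi et al. [9]. Smirnov and Vershynin [20, 21] confine a symmetric random walk to a convex body by a Metropolis rule started at stationarity, and [21] proves a one-dimensional lower bound of order $T/b$. We take the idea of a stationary virtual state from them. Our steps are asymmetric, and they are dependent because they come from a policy that is being learned. Their bound for the cube has no dependence on the dimension, whereas Theorem 2(a) shows that a factor $\log m$ is necessary in our setting.

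Several other ingredients are borrowed. Re-solving on the observed inputs and analyzing the result backward in time is due to [14], for packing constraints. Lemma 2 adapts [2]. The comparison between sampling with and without replacement is Hoeffding's [11]. The use of restricted invertibility in Lemma 4 follows [19]. The instance in Theorem 3 adapts the multisecretary lower bound of [3] to a random capacity.

## B Omitted proofs

### Proof of Proposition 1

Suppose that $S_{t,j}>b$ with positive probability. By the hypothesis, some input in the support has $a_j\ge0$. Later inputs are independent of the history, so with positive probability $S_{t,j}>b$ and all later inputs have $a_j\ge0$. Then $S_{T,j}>b$, a contradiction. The case $S_{t,j}<-b$ is symmetric. ∎

### Proof of Lemma 1

Set $\psi(w)=\min_{h\in F}\nu(w-h)$. The probability in (1) is $\psi(q+g)/\nu(q)$, which is at most one because $g\in F$. If $z=1$, then $\psi(q+g)>0$, so $q+g-g'\in K$. The draw of $g'$ is independent of $(q,g,z)$. This proves the first property.

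**Stationarity.** Let $q\sim\nu$ and $g\sim D$ be independent, and put $w=q+g$. On the event $z=1$, the joint sub-probability law of $(w,g,g')$ is
$$\psi(w)\,dw\;D(dg)\,D(dg').$$
This is symmetric in $g$ and $g'$. On that event, $q=w-g$ and $q^+=w-g'$ therefore have the same sub-probability law. On the event $z=0$ they are equal. Hence $q^+\sim\nu$, and $\Pr(z=1)=\int\psi$.

**Rejection probability.** Let $L_F=\max\{L,\ln(|F|+1)\}$. We may assume $\beta\ge2$, since otherwise the claimed bound exceeds one. Let $\varphi$ denote both the density and the law of $N(0,\sigma^2I)$, and let $K^-=\{w:\|Uw\|_\infty\le\beta-1\}$. A union bound gives
$$Z:=\varphi(K)\ge1-2me^{-4L}\ge127/128 .$$

Under $\varphi$, each $\langle u_j,w\rangle$ is a centered Gaussian with standard deviation at most $\sigma\le\beta/2$. At points of absolute value at least $\beta/2$, its density increases with the standard deviation in this range. At those points the density is thus at most $e^{-L}/(\sqrt{2\pi}\sigma)$. Since $\beta-1\ge\beta/2$,
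$$\varphi(K\setminus K^-)\le\frac{2me^{-L}}{\sqrt{2\pi}\,\sigma}\le\frac1{4\sigma}\le\frac{0.71L}{\beta}.$$

Define
$$H(w)=\sigma^{-2}\Big(\tfrac12+\max_{h\in F\cup\{0\}}\langle-w,h\rangle\Big)\ge0 .$$
For $w\in K^-$ and $h\in F$, we have $w-h\in K$ and $\varphi(w-h)\ge\varphi(w)e^{-H(w)}\ge\varphi(w)(1-H(w))$. The standard bound on the expected maximum of Gaussians gives
$$\int H\varphi\le\frac1{2\sigma^2}+\frac{\sqrt{2L_F}}{\sigma}=\frac{4L}{\beta^2}+\frac{4\sqrt{LL_F}}{\beta}\le\frac{6L_F}{\beta}.$$
Thus $Z\int\psi\ge\varphi(K^-)-6L_F/\beta$, and
$$1-\int\psi\le\frac{128}{127}\cdot\frac{6.71L_F}{\beta}\le\frac{7L_F}{\beta}.$$

**Refined rule.** The laws on $F$ with mean $\mu$ form a polytope defined by nonnegativity and $d+1$ equations. Its vertices have at most $m+1$ atoms. Fix a decomposition $D=\sum_k\theta_kD^k$ into vertices.

Given $g$, draw $k$ with probability $\theta_kD^k(g)/D(g)$, and apply the basic rule for $D^k$ with $F=\operatorname{supp}D^k$. The first property holds because every $D^k$ has mean $\mu$. For the second, conditionally on $k$, the pair $(q,g)$ has law $\nu\otimes D^k$. The claim follows because $\ln(m+2)\le L$. ∎

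### Proof of Lemma 2

Put $V=8\ell$, $\eta_t=\bar z_t(1-\bar z_t)$ and $r_t=\sum_{s\le t}(\chi_s-\bar z_s)g_s$. Let $h_t$ be $\langle r_{t-1},g_t\rangle/V$ clipped to $[-1,1]$. Given the past, set $\chi_t=1$ with probability $\pi_t=\bar z_t-\eta_th_t$. The identities
$$\pi_t=\bar z_t\big(1-(1-\bar z_t)h_t\big),\qquad 1-\pi_t=(1-\bar z_t)(1+\bar z_th_t)$$
show that $\pi_t\in[0,1]$, that $1-\pi_t\le2(1-\bar z_t)$, and that $\pi_t(1-\pi_t)\le2\eta_t$.

Let $\zeta_t=\chi_t-\pi_t$ and $A_t=I-\eta_tg_tg_t^\top/V$. Define $\tilde r_0=0$ and $\tilde r_t=A_t\tilde r_{t-1}+\zeta_tg_t$. If $|\langle\tilde r_{t-1},g_t\rangle|\le V$ for every $t$, then induction shows that no clipping occurs and that $\tilde r_t=r_t$ throughout.

Fix $t$ and a vector $u$ with $\|u\|_2\le1$. Define the deterministic quantities $w_t=u$, $w_{s-1}=A_sw_s$ and $X_s=\langle w_s,g_s\rangle$. Then
$$\langle u,\tilde r_t\rangle=\sum_{s\le t}\zeta_sX_s,\qquad \|w_{s-1}\|_2^2\le\|w_s\|_2^2-\eta_sX_s^2/V .$$
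Hence $|X_s|\le1$ and $\sum_s\eta_sX_s^2\le V$.

The $\zeta_s$ are martingale differences with conditional variance at most $2\eta_s$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb E\,e^{\langle u,\tilde r_t\rangle/4}\le e^{V/8}$. Therefore $\Pr(\langle u,\tilde r_t\rangle>V)\le e^{-\ell}$.

Take a union bound over $t$ and over $u\in\{\pm u_1,\dots,\pm u_m,\pm g_{t+1}\}$, with $g_{n+1}=0$. There are at most $4mT$ events, so their total probability is at most $1/T$. ∎

### Proof of Proposition 2

**Independence of the state.** We claim that, conditionally on $\mathcal G_t$, the state $q_t$ has law $\nu$. This holds for $t=0$. Suppose that it holds for $t-1$, so that $q_{t-1}$ is independent of $\mathcal G_{t-1}$.

Now $g_t$ is $\mathcal G_{t-1}$-measurable, and $\mathcal G_t\subseteq\mathcal G_{t-1}$. Conditionally on $\mathcal G_t$, the pair $(q_{t-1},g_t)$ therefore has law $\nu\otimes D_t$, and the rule used at step $t$ is fixed. Lemma 1 proves the claim for $t$ and also gives
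$$\mathbb E[1-\bar z_t]=\Pr(z_t=0)\le7L/\beta. \tag{3}$$

**Imbalance.** Let $\mu_t$ be the mean of $D_t$. By the first property in Lemma 1, $\mathbb E[z_tg_t'\mid\mathcal G_0]=\bar z_t\mu_t$. Since $\nu$ is symmetric and $K$ is closed and convex,
$$\sum_{s\le t}\bar z_s(g_s-\mu_s)=\mathbb E[q_t\mid\mathcal G_0]\in K .$$
We have $\gamma Ug_s=a_s\xi_s$ and $\gamma U\mu_s=\mathbb E[a_s\xi_s\mid\mathcal G_s]$. It follows that
$$\Big\|\sum_{s\le t}a_s\xi_s\bar z_s\Big\|_\infty\le\gamma\beta+\sum_{s\le t}\delta_s .$$
So the fractional filter never halts because of imbalance.

For the integral filter, apply Lemma 2 conditionally on $\mathcal G_0$. Since $\gamma\beta+8\gamma\ell\le\tau$, this filter halts because of imbalance with probability at most $1/T$.

**Budget.** Let $Y_s=p_s\xi_s-\mathbb E[p_s\xi_s\mid\mathcal G_s]$. For $s<s'$, the variable $Y_{s'}$ is $\mathcal G_s$-measurable, so $\mathbb E[Y_sY_{s'}]=0$. Also $\mathbb EY_s^2\le\mathbb E[p_s\xi_s]\le\rho$.

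Halting because of the budget by step $t$ requires $\sum_{s\le t}p_s\xi_s>\rho n$, and hence $\sum_{s\le t}Y_s>\rho(n-t)$. By Chebyshev's inequality, this has probability at most $\min\{1,\,n/(\rho(n-t)^2)\}$. The sum of these bounds over $t$ is at most
$$1+\int_0^\infty\min\Big\{1,\frac n{\rho y^2}\Big\}\,dy=1+2\sqrt{n/\rho}.$$

**Final step.** We have $\xi_t-x_t\le(\xi_t-\tilde x_t)+\mathbf 1\{\text{halted by step }t\}$. For the fractional filter, (3) bounds the expectation of the first term by $7\gamma L/\tau$. For the integral filter, $\beta$ is halved and rounding at most doubles the rejection probability, which gives $28\gamma L/\tau$. Summing over $t$ proves both statements. ∎

### Proof of Lemma 3

Let $x^*(\cdot)$ attain $\mathrm{Fl}(\mathscr P)$. For $s\le t$, draw $\xi^*_s\in\{0,1\}$ with mean $x^*(\omega_s)$, using fresh randomness. The pairs $(\omega_s,\xi^*_s)$ are i.i.d. They form a backward stream with zero drift, where $\mathcal G_s$ is generated by the pairs after step $s$.

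Run the fractional filter on this stream with $n=t$ and $\tau=b_t$. Its output $x$ is feasible for (2). Since $|f_s|\le1$ and $x_s\le\xi^*_s$,
$$\mathrm{Plan}_t\ge\sum_{s\le t}f_s\xi^*_s-\sum_{s\le t}(\xi^*_s-x_s).$$
Taking expectations and applying Proposition 2 proves the i.i.d. statement.

Now fix $T$ inputs. For $N\in\mathbb R_{\ge0}^T$, let
$$\Lambda(N)=\max\Big\{\sum_{i\le T} f_iy_i:\ 0\le y\le N,\ \sum_i p_iy_i\le\rho t,\ \Big\|\sum_i a_iy_i\Big\|_\infty\le b_t\Big\}.$$
This function is concave. It equals $\mathrm{Plan}_t$ when $N$ lists the multiplicities in a sample of size $t$.

Let $N$ count $t$ uniform draws with replacement, and let $I$ be a uniformly random $t$-subset of $[T]$ containing the support of $N$. By symmetry, $I$ is uniform among all $t$-subsets and $\mathbb E[N\mid I]=\mathbf 1_I$. Jensen's inequality gives $\mathbb E\Lambda(\mathbf 1_I)\ge\mathbb E\Lambda(N)$. The random-order statement thus follows from the i.i.d. one. ∎

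### Proof of Theorem 1

From $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ we obtain
$$\sum_{t\le T}\frac{b_t}t\le\frac b2,\qquad \sum_{t\le T}\frac1{b_t}\le\frac{8T}b. \tag{4}$$
Thus $\tau+\sum_t\delta_t\le b$, and the halting rule guarantees feasibility on every input.

Let $\mathcal G_t$ be generated by the unordered set of the first $t$ tagged inputs, together with the sequence of tagged inputs and proposals after step $t$. These $\sigma$-fields decrease in $t$, and $(\omega_t,\xi_t)$ is $\mathcal G_{t-1}$-measurable.

The plans from step $t$ onward depend on the first $t$ tagged inputs only through their unordered set. Conditionally on $\mathcal G_t$, the allocation that plan $t$ assigns to each element of this set is therefore fixed, and input $t$ is a uniformly random element of the set. This holds in both input models. Hence $D_t$ is the conditional law of $g_t$, and
$$\mathbb E[(f_t,p_t,a_t)\,\xi_t\mid\mathcal G_t]=\frac1t\sum_{s\le t}(f_s,p_s,a_s)\,y^t_s .$$
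By the constraints in (2), the proposals form a backward stream with drift bounds $b_t/t$. Moreover $\mathbb E[f_t\xi_t]=\mathbb E[\mathrm{Plan}_t]/t$. Lemma 3 and (4) now give
$$\mathbb E\sum_tf_t\xi_t\ge T\cdot\mathrm{Fl}(\mathscr P)-\frac{56\gamma LT}b-4\sqrt{T/\rho}-(1+\ln T).$$

By Proposition 2 with $\tau=b/2$, the fractional filter loses at most a further $14\gamma LT/b+2\sqrt{T/\rho}+1$. The integral filter loses at most $56\gamma LT/b+2\sqrt{T/\rho}+2$. Since $2+\ln T\le2\sqrt T$, both stated bounds hold against $T\cdot\mathrm{Fl}(\mathscr P)$.

Finally, let $x^\circ$ be a hindsight optimum. In the i.i.d. model, the function $x(\omega)=\frac1T\sum_t\mathbb E[x^\circ_t\mid\omega_t=\omega]$ is feasible for the fluid program and has value $\mathrm{Opt}(\mathscr P)/T$. In the random-order model, $T\cdot\mathrm{Fl}(\mathscr P)$ equals the hindsight optimum. ∎

### Proof of Theorem 2

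We first extract from any family of groups a set of profiles that cannot substitute for one another.

**Lemma 4.** *In the setting of Theorem 2(b), there is a set $J$ of $k$ profiles, with $2\le k\le2m$, such that*
$$\|M_Jz\|_\infty\ge\alpha\,\frac{\|z\|_2}{\sqrt k}\quad\text{whenever }\sum_iz_i=0, \tag{5}$$
*where $\alpha=\gamma_2(M)/(10L)$.*

*Proof.* We use two published results.

- The norm $\gamma_2(M)$ is the maximum of the trace norm of $P^{1/2}MQ^{1/2}$ over nonnegative diagonal matrices $P,Q$ of trace one [16, Theorem 9].
- If $w_1,\dots,w_N\in\mathbb R^r$ satisfy $\sum_iw_iw_i^\top=I$, then there is a set $I_0$ of $\lfloor r/4\rfloor$ indices with $\|\sum_{i\in I_0}z_iw_i\|_2^2\ge\frac r{4N}\|z\|_2^2$ for all $z$ [23].

Choose $P$ and $Q$, where $Q$ has rational entries $n_i/N$, so that the trace norm is at least $\frac34\gamma_2(M)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $P^{1/2}MQ^{1/2}$. They are at most one, because the Frobenius norm is at most one. Since $\sum_{r\le m}1/r\le L$, some $r\le m$ satisfies $\sigma_r\ge3\gamma_2(M)/(4rL)$.

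If $r\le7$, then $\gamma_2(M)\le10L$, so $\alpha\le1$. Any two distinct binary profiles then satisfy (5).

If $r\ge8$, let $\Gamma$ be the $r\times m$ matrix whose $i$-th row is the $i$-th left singular vector divided by $\sigma_i$. Its operator norm is $1/\sigma_r$. For each column $M_i$, take $n_i$ copies of $\Gamma P^{1/2}M_i/\sqrt N$. The outer products of these $N$ vectors sum to the identity.

The second result selects $k=\lfloor r/4\rfloor\ge\max\{2,r/8\}$ of these vectors. They are linearly independent, so they come from a set $J$ of distinct profiles. For every $z$,
$$\|M_Jz\|_\infty\ge\|P^{1/2}M_Jz\|_2\ge\frac{\sigma_r\sqrt r}2\|z\|_2\ge\frac{3\gamma_2(M)}{8L\sqrt{8k}}\|z\|_2\ge\alpha\frac{\|z\|_2}{\sqrt k}. \qquad∎$$

**The instance.** Given a set $J$ of $k\ge2$ profiles, let every item have value $1$, price $0$ and a uniformly random profile from $J$. Let the target be the average of these profiles.

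In hindsight one can buy, of each profile, as many items as there are of the least frequent one. A binomial variable $X$ with mean $\lambda$ satisfies $\mathbb Ee^{\theta(\lambda-X)}\le e^{\lambda\theta^2/2}$ for $\theta\ge0$. The usual maximal inequality therefore gives
$$\mathrm{Opt}\ge T-\sqrt{2kT\ln k}. \tag{6}$$

Split time into windows of $kn$ steps. If $T\ge kn$, there are at least $T/(2kn)$ complete windows. Within one window, let $N_i$ be the number of arrivals of profile $i$, let $A_i$ be the amount bought, and let $R_i=N_i-A_i\ge0$. Write $\bar A$ and $\bar R$ for the averages over $i$, so that $\bar A+\bar R=n$. By Proposition 1, the change of imbalance over the window satisfies
$$\|M_J(A-\bar A\mathbf 1)\|_\infty\le2b. \tag{7}$$

**Part (b).** Suppose that $J$ satisfies (5) with $W:=b/\alpha\ge1$, and take $n=\lceil128W^2\rceil$. By (5) and (7), $\|A-\bar A\mathbf 1\|_1\le2kW$. Hence
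$$\|N-n\mathbf 1\|_1\le\|A-\bar A\mathbf 1\|_1+\|R-\bar R\mathbf 1\|_1\le2kW+2\|R\|_1 .$$

Each $N_i$ has variance $s^2\ge n/2\ge1$ and fourth central moment at most $3s^4+s^2\le4s^4$. By Hölder's inequality, $\mathbb E|N_i-n|\ge s/2\ge4W$. Thus $\mathbb E\|R\|_1\ge kW$. Summing over windows and using (6), the regret is at least
$$\frac T{258W}-\sqrt{2kT\ln k}. \tag{8}$$

For the set given by Lemma 4, we have $1\le W\le10Lb$, because $1\le\gamma_2(M)\le b$. When $T\ge\kappa mL^3b^2$, we have $T\ge kn$, and (8) is at least $T/(516W)$. This proves (b).

**Part (a).** Let $J$ consist of the $m$ unit vectors. Then (5) holds with $\alpha=1$, so (8) proves the claim when $\ln m<54$.

Suppose that $\ln m\ge54$, and take $n=\lceil144b^2/\ln m\rceil$. By (7), $\bar A\le\min_iN_i+2b$, so
$$\|R\|_1\ge m\big(n-\min_iN_i-2b\big).$$

We use the reverse Chernoff bound of [15]. It states that a binomial variable $X$ with mean $n$ and success probability at most $\frac12$ satisfies $\Pr(X\le(1-\varepsilon)n)\ge e^{-9\varepsilon^2n}$, whenever $0<\varepsilon\le\frac12$ and $\varepsilon^2n\ge3$.

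For $\varepsilon=4b/n$ we have $\varepsilon\le\frac12$ and $\frac{\ln m}{18}\le\varepsilon^2n\le\frac{\ln m}9$. Hence $\Pr(N_i\le n-4b)\ge1/m$. Multinomial counts are negatively associated [12], so
$$\Pr\big(\min_iN_i>n-4b\big)\le(1-1/m)^m\le\tfrac12 .$$
Thus $\mathbb E\|R\|_1\ge mb$. Summing over windows and using (6), the regret is at least
$$\frac{T\ln m}{576\,b}-\sqrt{2mT\ln m}.$$
This proves (a) when $T\ge\kappa mb^2$. ∎

### Proof of Theorem 3

Let $n_0$ be a large absolute constant, let $n_0\le n\le T/4$, and put $\Delta=T/\sqrt n$. All prices are zero, and there are four types of item.

| Type | Profile | Value | Probability |
|---|---|---|---|
| rare | $(0,1)$ | $0$ | $n/T$ |
| high | $(\frac12+\frac nT,\frac12-\frac nT)$ | $1$ | $1/2$ |
| medium | $(\frac12+\frac nT,\frac12-\frac nT)$ | $1/2$ | $1/\sqrt n$ |
| neutral | $(\frac12,\frac12)$ | $0$ | the remainder |

Let $N_R,N_H,N_M$ count the arrivals of the first three types, and let $A_H,A_M$ be the amounts of high and medium items that the algorithm buys.

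Exact parity allows any purchase of at most $C=\frac T{2n}N_R$ high and medium items in total. The algorithm satisfies $A_H+A_M\le C+E$, where $E=\frac Tn\|S_T\|_\infty$. Let $G$ be the hindsight optimum, minus the algorithm's reward, plus $E$. Removing at most $E$ units of the algorithm's purchases brings them within the capacity $C$, so $G\ge0$.

Put $W=C-N_H$. The hindsight optimum equals $C$ if $W\le0$, and it equals $N_H+N_M/2$ if $W\ge N_M$. Therefore
$$W\le0\ \Rightarrow\ G\ge\frac{A_M}2,\qquad\quad W\ge N_M\ \Rightarrow\ G\ge\frac{N_M-A_M}2. \tag{9}$$

Use one prime for the contribution of the first $\lfloor T/2\rfloor$ steps, and two primes for that of the remaining steps. The variable $W$ is a sum of i.i.d. centered terms. Each term has absolute value at most $\Delta/(2\sqrt n)$ and variance between $T/(4n)$ and $T/(2n)$. Also $\mathbb EN_M=\Delta\ge4\sqrt n$. For large $n_0$, Chebyshev's inequality shows that
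$$\mathcal E=\{|W'|\le\Delta,\ \ \Delta/4\le N_M'\le\Delta\}$$
has probability at least $\frac12$.

Since $\operatorname{Var}W''\ge\Delta^2/8$, the Berry–Esseen theorem applies to $W''$ with error $O(1/\sqrt n)$. Chebyshev's inequality gives $\Pr(N_M''>\Delta)=O(1/\sqrt n)$. For large $n_0$, the disjoint events
$$\{W''\le-\Delta\}\qquad\text{and}\qquad\{W''\ge3\Delta,\ N_M''\le\Delta\}$$
therefore each have probability at least an absolute constant $\theta>0$. They are independent of the history of the first half.

On $\mathcal E$, these two events imply the first and the second case of (9), respectively. Since $A_M\ge A_M'$ and $N_M-A_M\ge N_M'-A_M'$,
$$\mathbb EG\ge\theta\,\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\frac{A_M'}2+\frac{N_M'-A_M'}2\Big)\Big]\ge\frac{\theta\Delta}{16}.$$
The regret is thus at least $\theta T/(16\sqrt n)-Tb/n$.

Take $\sqrt n=\lambda b$ with $\lambda=\max\{\sqrt{n_0},32/\theta\}$. This is admissible when $1\le b\le\sqrt T/(2\lambda)$, and it gives regret at least $\theta T/(32\lambda b)$. ∎

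### Proof of Theorem 4

If $b<32\gamma\ell$, the bound exceeds $T$ and the bidder can abstain throughout. Assume that $b\ge32\gamma\ell$.

**Bids.** Fix the history, $v_t$, $c_t$ and the new tag. Let $W_0$ be the value of the integer plan with $y_t=0$, which does not depend on $p_t$. Let $W_1(p)$ be its value with $y_t=1$ at price $p$, and set $W_1(p)=-\infty$ if that is infeasible.

Lowering the price preserves feasibility and raises the objective. Hence $W_1(p')\ge W_1(p)+(p-p')$ for $p'<p$. Let $p^*=\sup\{p\in[0,1]:W_1(p)\ge W_0\}$. If this set is empty, then $\xi_t=0$ at every price and the bidder abstains. Otherwise $\xi_t=1$ for $p_t<p^*$ and $\xi_t=0$ for $p_t>p^*$.

If $\rho=1$ and the linear program is used, its feasible set does not depend on $p_t$. Let $y$ and $y'$ be optimal at prices $p<p'$. Adding the two optimality inequalities gives $y_t\ge y_t'$. Drawing the uniform variable that decides $\xi_t$ in advance again yields a threshold $p^*$.

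When $\xi_t=1$, the probability (1) depends only on $q_{t-1}$, $\phi(c_t)$ and $F_t$. The values of $\bar z_t$ and $\chi_t$ for this case can therefore be computed before the auction.

The bidder abstains if $\chi_t=0$, if the filter has halted, or if winning would exceed the filter's tolerance. Otherwise the bidder submits the smaller of $p^*$ and the remaining budget, resolving a tie as the algorithm prescribes. The resulting allocation is exactly $x_t$. Once $p_t$ is disclosed, the bidder computes $\xi_t$ and $D_t$ and updates the filter.

**Regret.** The proposals form a backward stream as in Theorem 1. The set $F_t$ is $\mathcal G_t$-measurable, and $\ln(|F_t|+1)\le\ell$. So Proposition 2 holds for the modified filter with $\ell$ in place of $L$, and filtering costs at most $56\gamma\ell T/b+2\sqrt{T/\rho}+2$.

If $b_t\ge16\gamma\ell$, the i.i.d. argument of Lemma 3, run with the integral filter, shows that the integer plan satisfies
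$$\frac{\mathbb E[\mathrm{Plan}_t]}t\ge\mathrm{Fl}(\mathscr P)-\frac{28\gamma\ell}{b_t}-\frac2{\sqrt{\rho t}}-\frac2t .$$
If $b_t<16\gamma\ell$, this also holds, because $\mathrm{Plan}_t\ge0$ and $\mathrm{Fl}(\mathscr P)\le1$. The linear plan is worth at least as much as the integer plan.

Summing over $t$ with (4), the regret is at most
$$\frac{280\gamma\ell T}b+6\sqrt{T/\rho}+4+2\ln T\le\frac{280\gamma\ell T}b+10\sqrt{T/\rho}. \qquad∎$$
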